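\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\integers{{\mathbb Z}}
\def\normal{{\sf N}}
\def\ve{\varepsilon}
\def\ec{\varepsilon_{*}}
\def\eo{\varepsilon_{\circ}}
\def\orho{\overline{\rho}}
\def\cV{{\cal V}}
\def\cU{{\cal U}}
\def\cA{{\cal A}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Distributed Storage with Gaussian Sources:\\ Sharp Outage Exponents on General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power network can absorb random generation by storing energy or by moving it. Kanoria, Montanari, Tse and Zhang asked how to combine the two optimally, and estimated the exponent of the resulting cost on one- and two-dimensional grids. We treat an arbitrary finite DC network whose net generation is Gaussian, independent over time, and has a mean that can be served with positive margin. Write the optimal cost of causal control as $e^{-\beta^2/2}$. We define an explicit cutset index $\rho$ and prove that
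\[
\rho-O(\kappa L^2)\le\beta\le 1.016\,\rho+O(\sqrt L)
\]
whenever the left side is positive. Here $L$ is the logarithm of the size of the network and of its data. The parameter $\kappa$ measures loop flows and nominal congestion. It is at most polylogarithmic on lightly loaded trees and on homogeneous transitive networks of bounded degree. For large storage the factor $1.016$ tends to one. This gives the exact outage exponent, which perfect foresight does not improve.

On infinite grids of dimension $d\ge2$, with independent sources of variance $\sigma^2\to0$, line capacity $C$ and storage $S$, we show that the optimal cost $\ve$ and a vanishing overprovisioning $\mu$ obey the law $\ve(\ve+\mu)=\exp\{-(4dCS+O(d^2C^2))/\sigma^2\}$.
\end{abstract}

\section{Introduction}

A grid supplied by wind and sun must be sized for rare events. Its designer needs to know how much storage and transmission will bring the use of backup generation below a very small target, and how to operate them. Two features make this difficult.

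\noindent{\bf Lines are shared.} A battery in trouble can be supported by its neighbors, but any region of the network may be in trouble, and there are exponentially many regions. Kirchhoff's laws further restrict how support can be routed.

\noindent{\bf Decisions are causal.} The operator must decide which batteries to drain before learning where the next shortage will occur.

Kanoria, Montanari, Tse and Zhang \cite{KMTZ} formulated this design problem and proposed linear-quadratic (LQ) controllers for it. On the line and on the square grid they compared these controllers with cutset bounds. In several regimes the two agree up to constant or logarithmic factors in the exponent of the cost. Such factors matter, because a factor of four in the exponent is a factor of four in the storage to be built. Their analysis also relies on the symmetry of the grid. (Their sharpest lower bounds assume that certain Gaussian sums over planar sets reach order $l\log l$. These sums are in fact $O(l\log^{3/4}l)$, see \cite{LS} and \cite[Proposition 2.2]{DW}. We make no use of that assumption.)

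Sharp results for storage are available for a single bus \cite{SuEG,PG} and for two nodes \cite{Dey}. For general networks there are online controllers with additive performance guarantees \cite{Qin}, which do not resolve exponentially small costs. The price of causality has also been studied for worst-case inputs \cite{Li}. The work closest in spirit to ours is in queueing theory. The tail exponent of a single queue is classical \cite{GW}, and policies that equalize weighted backlogs or delays are known to optimize such exponents in several multi-queue systems \cite{SR,VL}. Those theorems fix the system and then let the buffers grow. They do not say how large the buffers must be in a large network.

We prove that a causal controller essentially attains the simplest cutset bound, and we control the error explicitly in terms of the network. The results are:
\begin{itemize}
\item non-asymptotic upper and lower bounds on the optimal cost of any finite DC network with Gaussian sources and a strictly feasible mean, allowing arbitrary capacities and spatial correlations (Theorem \ref{thm:main});
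\item the exact exponent of these networks for large storage (Corollary \ref{cor:large}), also for sources with memory whose spectrum peaks at frequency zero (Theorem \ref{thm:memory});
\item a proof that, for large storage, the Gaussian-tail exponent of a linear design is asymptotically at most one quarter of the optimum (Proposition \ref{prop:linear});
\item the small-noise tradeoff between cost and overprovisioning on infinite grids of dimension at least two, with the sharp constant when $S\gg C$ (Theorem \ref{thm:grid}).
\end{itemize}
The main idea is to split the noise, as it arrives, into a typical part and a part of bounded energy. A causal form of the Gaussian isoperimetric inequality does this with no dependence on the dimension. A linear controller absorbs the typical part using a small share of the capacities. The rest is reserved for a deterministic rule that handles the other part.

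The conclusions can be read from Sections \ref{sec:model}, \ref{sec:index} and \ref{sec:overview}.

\section{Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{KMTZ}. The network is a connected simple graph $(V,E)$ with $n\ge2$ nodes and arbitrarily oriented edges. Line $e$ has susceptance $b_e>0$ and capacity $C_e>0$. Node $i$ has a lossless battery of size $S_i\ge0$. For a flow $f\in\reals^E$, the net outflow at $i$ is $(\dv f)_i$. If $u\in\reals^V$ sums to zero, its DC flow $Hu$ is the unique flow of the form $b_{ij}(\phi_i-\phi_j)$ with divergence $u$. Inequalities between vectors hold coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $c$ denotes an absolute constant that may change from line to line.

The net generation in slot $t$ is $Z(t)=\mu+\xi(t)\in\reals^V$. Unless stated otherwise, the $\xi(t)$ are i.i.d.\ $\normal(0,\Sigma)$ with $\Sigma\ne0$. The operator chooses a zero-sum vector of exports $u(t)$ and a vector $W(t)$. Positive entries of $W$ are dumped energy, and negative entries are fast generation. The stored energy obeys
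\begin{equation}\label{eq:dyn}
B(t+1)=B(t)+Z(t)-u(t)-W(t),\qquad 0\le B(t)\le S .
\end{equation}
Fast generation and line overloads are charged:
\begin{equation}\label{eq:cost}
\ve=\limsup_{N\to\infty}\frac1N\sum_{t<N}\E\Big\{\frac1n\sum_{i\in V}\big(W_i(t)\big)_-+\frac1{|E|}\sum_{e\in E}\big(|(Hu(t))_e|-C_e\big)_+\Big\}.
\end{equation}
The initial state is irrelevant, since it can be changed at a bounded one-time cost. The dynamics are linear and the cost is convex, so controllers can be averaged.

A controller is \emph{causal} if its action in slot $t$ depends only on $Z(0),\dots,Z(t)$. It is \emph{clairvoyant} if it may use the whole sequence. Let $\ec$ and $\eo$ be the infima of \eqref{eq:cost} over these two classes, so that $\eo\le\ec$. The problem is the following.

\emph{Determine $\ec$ in terms of the network, its capacities and the law of the sources, in the regime where $\ec$ is small.}

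For finite networks we assume throughout that the mean can be served with positive margin. That is, we fix a decomposition
\begin{equation}\label{eq:nominal}
\mu=\bar u+\nu,\qquad \sum_i\bar u_i=0,\qquad |(H\bar u)_e|<C_e\ \text{ for all }e,\qquad \nu_i>0\ \text{ for all } i.
\end{equation}
Individual means $\mu_i$ may be negative. If they are all positive, we can take $\bar u=0$. Define
\begin{equation}\label{eq:kappa}
\kappa=\max_{e\in E}\ \frac{\sum_{e'\in E}|(H\dv {\bf 1}_{e'})_e|\,C_{e'}}{C_e-|(H\bar u)_e|}.
\end{equation}
Thus, if $|f_e|\le C_e/\kappa$ on every line, the injections $\dv f$ can be added to $\bar u$ without overloading any line. Applying this to $\pm f$, where $f$ saturates these bounds across a cut, shows that $\kappa\ge1$.

\section{Two-Layer Design}
\label{sec:design}

\subsection{The cutset index}
\label{sec:index}

Let $\cU$ be the set of zero-sum $u$ with $|(Hu)_e|\le C_e$ for all $e$. It is a symmetric convex polytope. Put
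\[
\cV=\{\mu-u-W:\ u\in\cU,\ W\ge0\}.
\]
A slot is free of charge when $B(t+1)=B(t)+\xi(t)+v$ with $v\in\cV$. The set $\cV$ is closed, convex and closed downward, and it contains $\nu$. Its support function is finite only for $p\ge0$, where it equals
\[
h(p)=\mu\cdot p+\max_{u\in\cU}p\cdot u\ \ge\ \nu\cdot p .
\]
We define the \emph{cutset index}
\begin{equation}\label{eq:rho}
\rho=\min_{p\ge0,\ p\neq0}\ \ \min_{T\in[1,\infty)}\ \frac{S\cdot p+T\,h(p)}{\sqrt{T\,p^{\sf T}\Sigma p}}\,,
\end{equation}
and let $\orho$ be the same minimum over integers $T\ge1$. Both minima are attained and positive, since $h(p)\ge\nu\cdot p$.

When $p$ is the indicator of a region, the numerator is the energy available to that region during $T$ slots, from its batteries, its lines and its mean surplus. The denominator is the standard deviation of its net generation. General weights $p$ account for Kirchhoff's laws. On a tree, $h(p)=\mu\cdot p+\sum_{ij\in E} C_{ij}|p_i-p_j|$. The numerator is then additive over the level sets of $p$ and the denominator is subadditive, so indicators suffice.

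\begin{lemma}\label{lem:integer}
Let $(p,T_*)$ attain \eqref{eq:rho}. Then
\[
1\le\frac{\orho}{\rho}\le\cosh\Big(\frac14\log\Big(1+\frac1{\lfloor T_*\rfloor}\Big)\Big)<1.016 .
\]
\end{lemma}
\begin{proof}
If $T_*=1$ then $\orho=\rho$. Otherwise $T_*=S\cdot p/h(p)$, and the ratio in \eqref{eq:rho} at $(p,T)$ equals $\rho\cosh(\frac12\log(T/T_*))$. Let $k=\lfloor T_*\rfloor$. One of $T=k$ and $T=k+1$ has $|\log(T/T_*)|\le\frac12\log(1+1/k)$.
\end{proof}

Finally, fix a unit of energy. Let $L\ge1$ be the least number such that
\begin{equation}\label{eq:L}
n,\quad \rho,\quad S_i,\quad \Sigma_{ii},\quad C_e,\quad 1/C_e,\quad 1/\nu_i\qquad\text{are all at most } e^L .
\end{equation}

\subsection{The proportional layer}

The first layer faces disturbances $\Sigma^{1/2}w(t)$, about which it knows only a bound on $\sum_t\|w(t)\|^2$. It keeps all batteries at the same fraction of their size, as the equalizing policies of \cite{SR,VL} suggest.

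\begin{lemma}\label{lem:prop}
If $\|w\|\le\rho$, then $-\Sigma^{1/2}w-(\|w\|^2/\rho^2)\,S\in\cV$.
\end{lemma}
\begin{proof}
The case $w=0$ is clear. Otherwise let $\delta=\|w\|^2/\rho^2\le1$. For $p\ge0$, apply \eqref{eq:rho} with $T=1/\delta$ and multiply by $\delta$:
\[
\delta\,S\cdot p+h(p)\ge\rho\sqrt{\delta\,p^{\sf T}\Sigma p}=\|w\|\,\|\Sigma^{1/2}p\|\ge-p\cdot\Sigma^{1/2}w .
\]
Hence no hyperplane separates $-\Sigma^{1/2}w-\delta S$ from $\cV$.
\end{proof}

So the disturbance $\Sigma^{1/2}w$ can be absorbed free of charge by lowering every battery by the fraction $\|w\|^2/\rho^2$ of its size. Starting from full batteries, this causal rule survives every sequence with $\sum_t\|w(t)\|^2\le\rho^2$.

Let $T_0$ be the least power of two with $T_0\ge\max(2,\max_iS_i/\nu_i)$. Since $S/T_0\le\nu$, the batteries can be refilled free of charge in $T_0$ undisturbed slots. Note that $\log T_0\le cL$.

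\subsection{The linear layer}

The second layer is linear, like the controllers of \cite{KMTZ}. In place of Fourier analysis we use oblivious routing, which Bansal and Feldheim \cite{BF} used for online load balancing on graphs. We need R\"acke's theorem \cite{Racke} in the following form.

\medskip
\noindent\emph{In a connected graph with $N\ge2$ vertices and positive edge capacities ${\rm cap}$, there is a linear map $R$ from zero-sum vectors to flows such that $\dv Rz=z$ and, for every edge $e$,}
\begin{equation}\label{eq:racke}
\frac{|(Rz)_e|}{{\rm cap}(e)}\le c\log N\,\max_{A}\frac{|z(A)|}{{\rm cap}(\partial A)} .
\end{equation}

Here $A$ ranges over the nontrivial vertex sets, and $z(A)=\sum_{i\in A}z_i$. R\"acke constructs a convex combination of decomposition trees. Each tree edge corresponds to a set $A$, has capacity ${\rm cap}(\partial A)$, and is mapped to a path of the graph. The average load on each edge is at most $c\log N$ times its capacity. The map $R$ routes $z$ on each tree and averages the results.

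\begin{lemma}\label{lem:static}
For each $\tau\ge1$ there are linear maps $s,q:\reals^V\to\reals^V$ and $f:\reals^V\to\reals^E$ such that $\Sigma^{1/2}w=s(w)+\dv f(w)+q(w)$ and, for $\|w\|\le1$,
\[
|s(w)_i|\le \frac{\Lambda S_i}{\sqrt\tau},\qquad |f(w)_e|\le \Lambda\sqrt\tau\,\frac{C_e}{\kappa},\qquad |q(w)_i|\le \Lambda\sqrt\tau\,\nu_i,\qquad\text{where }\Lambda=\frac{c\kappa L}{\rho}.
\]
\end{lemma}
\begin{proof}
Give line $e$ the capacity $\tau C_e/\kappa$. Add a ground vertex, joined to each $i$ with capacity $S_i+\tau\nu_i$. For $A\subseteq V$, Eq.~\eqref{eq:nominal} gives $h({\bf 1}_A)\le\nu(A)+2C(\partial A)$. Let $z=\Sigma^{1/2}w$ with $\|w\|\le1$. By \eqref{eq:rho},
\[
\rho\sqrt\tau\,|z(A)|\le S(A)+\tau\nu(A)+2\tau C(\partial A)\le2\kappa\,{\rm cap}(\partial A),
\]
where the last boundary is taken in the enlarged graph. Balance $z$ at the ground vertex and route it by \eqref{eq:racke}. Every edge carries at most $\Lambda/\sqrt\tau$ times its capacity. Let $f$ be the flow on the lines. Divide the flow from $i$ to the ground between $s_i$ and $q_i$ in the ratio $S_i:\tau\nu_i$.
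\end{proof}

\begin{lemma}\label{lem:linear}
There is a causal linear rule that maps inputs $g(t)\in\reals^V$ to $x(t)$, $f(t)$ and $q(t)$ satisfying
\[
x(t+1)=x(t)+\Sigma^{1/2}g(t)-\dv f(t)-q(t),
\]
and that forgets each input after $T_0$ slots. If the inputs are independent and each is either standard Gaussian or zero, then
\[
\sd(x_i(t))\le\Lambda' S_i,\qquad \sd(f_e(t))\le\Lambda'\frac{C_e}{\kappa},\qquad \sd(q_i(t))\le\Lambda'\nu_i,\qquad\text{where }\Lambda'=\frac{c\kappa L^{3/2}}{\rho}.
\]
\end{lemma}
\begin{proof}
For $j=1,2,4,\dots,T_0$, let $(s^j,f^j,q^j)$ be the maps of Lemma \ref{lem:static} with $\tau=j$. At $j=T_0$, add $s^j$ to $q^j$ and set $s^j=0$. This at most doubles the bound on $q^j$, because $S\le T_0\nu$. Interpolate linearly in $j$ between consecutive powers of two, keep the maps constant for $j\ge T_0$, and put $(s^0,f^0,q^0)=(\Sigma^{1/2},0,0)$. Then $s^j+\dv f^j+q^j=\Sigma^{1/2}$ for all $j$. For $\|w\|\le1$ and $1\le j\le T_0$,
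\[
|s^j(w)_i|\le\frac{c\Lambda S_i}{\sqrt j},\qquad |(f^j-f^{j-1})(w)_e|\le\frac{c\Lambda C_e}{\kappa\sqrt j},\qquad |(q^j-q^{j-1})(w)_i|\le\frac{c\Lambda\nu_i}{\sqrt j}.
\]
Set
\[
x(t+1)=\sum_{j\ge1}s^j\big(g(t+1-j)\big),\qquad f(t)=\sum_{j\ge1}(f^j-f^{j-1})\big(g(t+1-j)\big),
\]
and define $q(t)$ like $f(t)$. The balance equation follows by differencing. A linear functional bounded by $M$ on the unit ball has variance at most $M^2$ at a standard Gaussian vector. The variances add over $j$, and $\sum_{j\le T_0}1/j\le cL$.
\end{proof}

The actions of this layer are free of charge when they are small enough:
\begin{equation}\label{eq:free}
|f_e|\le C_e/\kappa\ \text{ for all }e\quad\text{and}\quad|q_i|\le\nu_i\ \text{ for all }i\qquad\Longrightarrow\qquad-\dv f-q\in\cV .
\end{equation}
To see this, take $u=\bar u+\dv f$ and $W=\nu+q$, and use \eqref{eq:kappa}.

\subsection{Splitting the noise}

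The Gaussian isoperimetric inequality says that a Gaussian vector is very likely to be close to any given set of probability one half. A nearest point of the set depends on all the coordinates, so a controller cannot use it. The next lemma shows that the same bound can be attained causally. Here $\Phi$ is the standard Gaussian distribution function.

\begin{lemma}\label{lem:iso}
Let $G(1),\dots,G(N)$ be independent standard Gaussian vectors in $\reals^n$. Let $\cA\subseteq\reals^{nN}$ be closed, with $\prob\{G\in\cA\}\ge\Phi(a)$, and let $r\ge0$. There are Borel functions $w(t)$ of $G(1),\dots,G(t)$ such that
\[
\sum_{t=1}^N\|w(t)\|^2\le r^2\quad\text{always},\qquad\text{and}\qquad\prob\{G-w\in\cA\}\ge\Phi(a+r).
\]
\end{lemma}

The proof and its antecedents are in the appendix. We will give $G-w$ to the linear layer and $w$ to the proportional layer.

\section{Finite Networks and Grids: Overview of Results}
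\label{sec:overview}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Consider any finite network with i.i.d.\ $\normal(\mu,\Sigma)$ net generation satisfying \eqref{eq:nominal}. Then
\begin{equation}\label{eq:mainlower}
\ec\ge\eo\ge\exp\Big\{-\tfrac12\big(\orho+c_0\sqrt L\big)^2\Big\}.
\end{equation}
If $\rho\ge c_0\kappa L^2$, then also
\begin{equation}\label{eq:mainupper}
\ec\le\exp\Big\{-\tfrac12\big(\rho-c_0\kappa L^2\big)^2\Big\}.
\end{equation}
\end{theorem}

Along any sequence of networks with $\rho/(\kappa L^2)\to\infty$, the theorem and Lemma \ref{lem:integer} determine $\log(1/\ec)$ within a factor $1.031+o(1)$. If the critical duration $T_*$ is an integer or tends to infinity, they give $\log(1/\ec)=(1+o(1))\rho^2/2$.

\begin{corollary}\label{cor:large}
Fix a network as in Theorem \ref{thm:main}, and let $S=\lambda S^0$ with all $S^0_i>0$. Then
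\begin{equation}\label{eq:large}
\lim_{\lambda\to\infty}\frac1\lambda\log\frac1{\ec}=\lim_{\lambda\to\infty}\frac1\lambda\log\frac1{\eo}=\min_{p\ge0,\ p\ne0}\ \frac{2\,(S^0\cdot p)\,h(p)}{p^{\sf T}\Sigma p}.
\end{equation}
\end{corollary}
\begin{proof}
The optimal duration $S\cdot p/h(p)$ tends to infinity uniformly in $p$. Hence $\rho^2/(2\lambda)$ eventually equals the right side, and $\orho/\rho\to1$. Meanwhile $\kappa$ is fixed and $L=O(\log\lambda)$.
\end{proof}

The error in Theorem \ref{thm:main} remains small on very large networks. On a tree $H\dv$ is the identity, so $\kappa\le2$ if the nominal flows use at most half of each line. Next consider the transitive networks of \cite{KMTZ}: a vertex-transitive graph of degree $k$, with identical lines, identical nodes and $\mu>0$. Schild, Rao and Srivastava \cite{SRS} proved that $\sum_{e,e'}|(H\dv{\bf 1}_{e'})_e|\le c|E|\log^2n$ on every unweighted graph. Each edge orbit contains at least $|E|/k$ edges, so $\kappa\le ck\log^2n$. In both cases, for bounded $k$, the formula is accurate once $\rho$ exceeds a power of $L$. For a general meshed network $\kappa$ can be much larger, and we do not know the best dependence on it.

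As an example, take a ring with independent sources of variance $\sigma^2$, with $n\mu\ge2C$ and $S\ge2C+\mu$. Here $\kappa\le2$. Injecting $2C$ at one node and withdrawing it uniformly is feasible, so $h(p)\ge2C\max_ip_i$. Using $\|p\|^2\le\|p\|_1\|p\|_\infty$ for one bound and a single node for the other, we get
\[
8CS\le\sigma^2\rho^2\le4(2C+\mu)S .
\]
Therefore $\log(1/\ec)\sim4CS/\sigma^2$ when $\mu\ll C\ll S$ and $CS/\sigma^2\gg L^4$. The LQ exponent obtained for the line in \cite{KMTZ} is smaller by a factor of order $\log(C/\mu)$.

Theorem \ref{thm:main} keeps the batteries nearly full, which requires surplus energy. It does not cover infinite grids with zero or exponentially small overprovisioning, and a different law holds there. Consider the torus $(\integers/\ell\integers)^d$ with unit susceptances, capacities $C,S>0$, and i.i.d.\ $\normal(\mu,\sigma^2)$ sources. Define $\ec$ and $\eo$ for the infinite grid by taking the upper limit as $\ell\to\infty$. Let
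\[
\Gamma=2dC
\]
be the total line capacity at a node.

\begin{theorem}\label{thm:grid}
Fix $d\ge2$ and $C,S>0$. Let $\sigma\to0$, and let $\mu=\mu(\sigma)\ge0$ tend to zero at any rate. On the infinite grid,
\begin{align}
2\Gamma S-o(1)&\le\sigma^2\log\frac1{\ec(\ec+\mu)}\le2\Gamma S+\Gamma^2+o(1),\label{eq:product}\\
2\Gamma S-o(1)&\le\sigma^2\log\frac1{\eo}\le2\Gamma S+\tfrac12\Gamma^2+o(1).\label{eq:clair}
\end{align}
If $\mu=0$ and $S$ is an integer multiple of $2\Gamma$, then $\sigma^2\log(1/\ec)\to\Gamma S$ and $\sigma^2\log(1/\eo)\to2\Gamma S$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Overprovisioning & Causal & Clairvoyant\\
\midrule
$\mu\to0$ and $\mu=e^{-o(1/\sigma^2)}$ & $8CS$ & $8CS$\\
$\mu=e^{-m/\sigma^2}$ with $0<m<4CS$ & $8CS-m$ & $8CS$\\
$0\le\mu\le e^{-4CS/\sigma^2}$ & $4CS$ & $8CS$\\
\bottomrule
\end{tabular}
\caption{\small The optimal value of $\sigma^2\log(1/\ve)$ on the infinite 2-D grid as $\sigma\to0$. The true value exceeds each entry by an amount between $-o(1)$ and $16C^2+o(1)$.}
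\label{tab:grid}
\end{table}

Table \ref{tab:grid} spells out the case $d=2$. The product in \eqref{eq:product} has a simple explanation. A battery resting at level $a$ runs empty at a rate of about $e^{-2\Gamma a/\sigma^2}$ and overflows at a rate of about $e^{-2\Gamma(S-a)/\sigma^2}$. The first rate is the cost. By conservation of energy, the second is at most the cost plus $\mu$. A clairvoyant operator avoids this compromise by moving the battery to the appropriate end before each rare event.

\section{Performance of the Schemes}
\label{sec:performance}

\subsection{Finite networks}

\begin{proof}[Proof of \eqref{eq:mainupper}]
Let $N=\lceil\rho\rceil T_0$ and $\theta=(N+T_0)/N\le1+1/\rho\le2$. We first control a single \emph{period} of $N+T_0$ slots. In the first $N$ slots the disturbance is $\theta\xi(t)$, and in the last $T_0$ it is zero. Write $\xi(t)=\Sigma^{1/2}G(t)$, where $G(t)$ is a standard Gaussian vector in the range of $\Sigma$.

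\emph{The typical set.} Let $\eta=c_1\kappa L^2/\rho$. Let $\cA$ be the set of sequences $g(1),\dots,g(N)$ for which the rule of Lemma \ref{lem:linear}, fed with $\theta g$ and then with zeros, satisfies
\begin{equation}\label{eq:limits}
|x_i(t)|\le\eta S_i/2,\qquad|f_e(t)|\le\eta C_e/\kappa,\qquad|q_i(t)|\le\eta\nu_i
\end{equation}
throughout the period. This closed set is defined by at most $e^{cL}$ linear constraints. For a large absolute constant $c_1$, Lemma \ref{lem:linear} and a union bound give $\prob\{G\in\cA\}\ge1/2$. We take $c_0\ge2c_1$, so that $\eta\le1/2$.

\emph{The controller.} Apply Lemma \ref{lem:iso} with $a=0$ and $r=(1-\eta)\rho/\theta$. Feed $\theta(G-w)$ to the linear layer. Feed $w'=\theta w/(1-\eta)$ to the proportional layer, and call its battery level $B'(t)$. Since $\sum_t\|w'(t)\|^2\le\rho^2$, this layer never fails. It starts full and is full again at the end of the period. The actual battery level is
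\[
B(t)=\tfrac12\eta S+x(t)+(1-\eta)B'(t).
\]
As long as \eqref{eq:limits} holds, we have $0\le B\le S$. By \eqref{eq:free}, the combined action then lies in $\eta\cV+(1-\eta)\cV=\cV$, so nothing is charged. Also $x=0$ at the end of the period.

If the linear layer is about to violate \eqref{eq:limits}, we switch it off until the period ends. We reset $x$ to zero, and settle this reset and all its remaining input through $W$. The total charge is then at most $e^{cL}(1+\|G\|)$, where $\|G\|^2=\sum_t\|G(t)\|^2$. This happens with probability at most $\Phi(-r)\le e^{-r^2/2}$. Gaussian concentration gives $\E(\|G\|-\sqrt{nN}-r)_+\le2e^{-r^2/2}$. Hence the expected charge in a period is at most $e^{cL-r^2/2}$.

\emph{Removing the idle slots.} Every period starts and ends in the same state, so periods can be run back to back. Do this for each of the $N+T_0$ possible phases, and average the resulting triples $(B,u,W)$. After an initial transient, each slot is active in exactly $N$ phases. The average disturbance is therefore $\xi(t)$, and the averaged controller obeys \eqref{eq:dyn}. It is causal, and by convexity its cost is at most $e^{cL-r^2/2}$. Since $r\ge\rho-c_1\kappa L^2-1$, the claim follows for $c_0$ large enough.
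\end{proof}

This controller is centralized, and the splitting step uses Gaussian measures of polytopes. We make no claim about its computational cost.

\subsection{Infinite grids}

On an infinite grid, rare events are always occurring somewhere, so the response to them must be local. We use the filter $\gamma(\gamma-\Delta)^{-1}$ of \cite{KMTZ} to separate short wavelengths from long ones, where $-\Delta$ is the positive semidefinite graph Laplacian. Long wavelengths go to a linear layer. Short wavelengths go to a nonlinear rule that runs in cells of bounded size.

\begin{proposition}\label{prop:grid}
In the setting of Theorem \ref{thm:grid}, fix $0<b\le a$ with $a+b<S$, and fix $0<m<2\Gamma b$. The following hold for all small $\sigma$.
\begin{enumerate}
\item[(i)] If $I<2\Gamma a$ is fixed, and either $a=b$ or $\mu\ge e^{-m/\sigma^2}$, then $\ec\le e^{-I/\sigma^2}$.
\item[(ii)] If $I<4\Gamma a$ is fixed and $a=b$, then $\eo\le e^{-I/\sigma^2}$.
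\end{enumerate}
\end{proposition}

This implies the left-hand inequalities in Theorem \ref{thm:grid}. For \eqref{eq:clair}, let $a=b\uparrow S/2$. For \eqref{eq:product}, pass to a subsequence along which $\sigma^2\log(1/\mu)\to m_0\in[0,\infty]$. If $m_0\ge\Gamma S$, let $a=b\uparrow S/2$. Then both $\ec$ and $\mu$ are at most $e^{-(\Gamma S-o(1))/\sigma^2}$. If $m_0<\Gamma S$, let $b\downarrow m_0/(2\Gamma)$ and $a\uparrow S-b$. Then $\ec\le e^{-(2\Gamma S-m_0-o(1))/\sigma^2}$ and $\ec+\mu\le e^{-(m_0-o(1))/\sigma^2}$.

\subsubsection{The filter}

On the torus, let $\psi=(\gamma-\Delta)^{-1}\delta_0$ and $P=\gamma\psi$. Then $-\Delta\psi=\delta_0-P$. So for any vector $u$, the injection $u-P*u$ sums to zero, and its DC flow is the gradient of $\psi*u$. Let $\alpha(\omega)^2=\sum_{j\le d}(2-2\cos\omega_j)$, and put
\[
g_\gamma=1+\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{{\rm d}\omega}{\gamma+\alpha(\omega)^2}.
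\]

\begin{lemma}\label{lem:filter}
For fixed $\gamma>0$ and large $\ell$, the vector $P$ is a probability distribution with mass at most $2d/(\gamma r)$ beyond graph distance $r$ from the origin. Moreover,
\[
\|\nabla\psi\|_\infty\le\frac1{2d},\qquad\|\nabla\psi\|^2\le g_\gamma,\qquad\|P\|^2\le\|P\|_\infty\le\gamma g_\gamma .
\]
For $d\ge2$ we have $\gamma g_\gamma^2\to0$ as $\gamma\to0$.
\end{lemma}
\begin{proof}
$P$ is the law of a simple random walk after a geometric number of steps with mean $2d/\gamma$. Markov's inequality gives the tail bound.

For a unit lattice vector $e$, the function $\psi-\psi(\cdot+e)$ is mapped by $\gamma-\Delta$ to $\delta_0-\delta_{-e}$. A positive maximum of this function can therefore occur only at the origin. By symmetry its value there is $(1-P(0))/(2d)$. In the same way $\psi$ is largest at the origin, and $\psi(0)\le g_\gamma$ for large $\ell$ by Fourier inversion. Also $\|\nabla\psi\|^2=\psi(0)-\gamma\|\psi\|^2$.

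Finally, $\sqrt\gamma/(\gamma+\alpha^2)\le1/(2\alpha)$, which is integrable for $d\ge2$. Dominated convergence gives $\sqrt\gamma\,g_\gamma\to0$.
\end{proof}

\subsubsection{The cell rule}

\begin{lemma}\label{lem:cell}
Let $\Gamma_1,\Gamma_2>0$, $0<b\le a$ and $X=\Gamma_1a/\Gamma_2$. On a finite set of nodes, consider the dynamics
\[
x(t)=x(t-1)+w(t)-u(t)-D(t),
\]
where $D(t)\ge0$ and $u(t)$ lies in ${\cal Q}=\{u_1+u_2:\|u_1\|_1\le\Gamma_1,\ \|u_2\|\le\Gamma_2\}$.
\begin{enumerate}
\item[(i)] If $x(0)=0$ and $\sum_t\|w(t)\|^2\le4\Gamma_1a$, a causal rule ensures
\[
-a\le x_i(t)\le b,\qquad\|x(t)\|\le X,\qquad\sum_t\|D(t)\|_1\le X^2/b .
\]
It has $D\equiv0$ if $\sum_t\|w(t)\|^2\le4\Gamma_1b$. It returns to $x=0$ within $\lceil X/\Gamma_2\rceil$ slots after the input stops.
\item[(ii)] If $\sum_{t=1}^N\|w(t)\|^2\le8\Gamma_1a$, there is a solution with $D\equiv0$ and with $x(0),\dots,x(N)$ in ${\cal K}=\{x:\|x\|_\infty\le a,\ \|x\|\le X\}$.
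\end{enumerate}
\end{lemma}
\begin{proof}
(i) After adding $w$, perform three steps. First, truncate all coordinates to the smallest interval $[-\lambda,\lambda]$ for which the removed vector $u_1$ has $\|u_1\|_1\le\Gamma_1$. Second, move a distance $\Gamma_2$ toward the origin, stopping if it is reached; this defines $u_2$. Third, truncate the coordinates from above at $b$; this defines $D$. No step increases any $|x_i|$.

For $\delta=\|w\|^2/(4\Gamma_1)>0$ we have $\sum_i(|w_i|-\delta)_+\le\|w\|^2/(4\delta)=\Gamma_1$. So adding $w$ and performing the first step raises $\|x\|_\infty$ by at most $\delta$. This gives the bounds on $x_i$ and the condition for $D\equiv0$.

Adding $w$ and performing the first two steps raises $\|x\|$ by at most $(\|w\|-\Gamma_2)_+\le\|w\|^2/(4\Gamma_2)$. These increments sum to at most $X$. If $D\ne0$, the third step lowers the norm by
\[
\|x+D\|-\|x\|\ge\frac{x\cdot D}{\|x\|}\ge\frac{b\|D\|_1}{X},
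\]
where $x$ is the state after that step. Summing over $t$ gives the bound on $D$. The return time follows from the second step.

(ii) The admissible sequences $w$ form a compact convex set. Write $h_{\cal K}$ and $h_{\cal Q}$ for the support functions of $\cal K$ and $\cal Q$. With $p_0=p_{N+1}=0$, the support function of the admissible set at $(p_1,\dots,p_N)$ is $M_1+M_2$, where
\[
M_1=\sum_{t=0}^Nh_{\cal K}(p_t-p_{t+1}),\qquad M_2=\sum_{t=1}^Nh_{\cal Q}(p_t).
\]
Since $h_{\cal Q}(p)=\Gamma_1\|p\|_\infty+\Gamma_2\|p\|$, the point $\Gamma_1a\,p/h_{\cal Q}(p)$ lies in $\cal K$. Hence $\Gamma_1a\|p\|^2\le h_{\cal K}(p)h_{\cal Q}(p)$. The triangle inequality gives $h_{\cal K}(p_t)\le M_1/2$. Therefore
\[
\sum_t\|p_t\|^2\le\frac{M_1M_2}{2\Gamma_1a}\le\frac{(M_1+M_2)^2}{8\Gamma_1a}.
\]
By the Cauchy--Schwarz inequality, $\sum_tp_t\cdot w(t)\le M_1+M_2$. So $w$ is admissible.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:grid}}

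We begin with (i). Choose $\Gamma_1<\Gamma$, $\varphi_0<1$ and $\zeta>0$ such that
\[
2\Gamma_1a\varphi_0^2>I,\qquad2\Gamma_1b\varphi_0^2>m+2\zeta .
\]
Set aside the spare capacities $C'=\frac13(C-\Gamma_1/2d)$ and $S'=\frac15(S-a-b)$. Choose $0<\delta\le S'/4$ with $\zeta S'/(2\delta)>I$. We will next choose $\gamma$ small, then a distance $r$ large, and then the sizes of cells and periods. None of these depends on $\sigma$ or $\ell$. Put $\Gamma_2=C'/\sqrt{g_\gamma}$, so that $X=\Gamma_1a\sqrt{g_\gamma}/C'$.

\emph{Cells.} Place equal cubes on the torus, at mutual distance greater than $2r+1$. Divide time into periods, each with $N$ active slots followed by $2\lceil X/\Gamma_2\rceil$ idle slots. Let $\varphi$ be the fraction of node-slot pairs that lie in a cell and are active. Large enough cubes and $N$ ensure $\varphi\ge\varphi_0$ for all large $\ell$. Let $\tilde\xi$ equal $\xi/\varphi$ on these pairs and zero elsewhere.

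In each cell and period, feed $\tilde\xi$ to the rule of Lemma \ref{lem:cell}(i). If the input energy would exceed $4\Gamma_1a$, refuse that input and all later ones in the period. Call the refused input $Y$, and extend $x$, $u$, $D$, $Y$ by zero outside the cells. The energy of $\tilde\xi$ in a cell and period is $\sigma^2/\varphi^2$ times a chi-square variable with a fixed number of degrees of freedom. Hence
\begin{equation}\label{eq:rare}
\E|Y_i(t)|\le e^{-(2\Gamma_1a\varphi_0^2-o(1))/\sigma^2},\qquad\prob\{D\not\equiv0\text{ in a given cell and period}\}\le e^{-(m+2\zeta)/\sigma^2}.
\end{equation}

At most one cell is within distance $r$ of a given node or edge. Let $\tau=2d/(\gamma r)$. Treating that cell and the remaining ones separately, Lemmas \ref{lem:filter} and \ref{lem:cell} give the deterministic bounds
\begin{gather*}
\|\nabla(\psi*u)\|_\infty\le\frac{\Gamma_1}{2d}+C'+\frac{2\tau}{\gamma}(\Gamma_1+\Gamma_2),\qquad
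\|P*x\|_\infty\le\sqrt{\gamma g_\gamma}\,X+\tau a,\\
\sum_{t\in\text{period}}(P*D(t))_i\le(\gamma g_\gamma+\tau)\,\frac{X^2}{b}.
\end{gather*}
Now $\gamma g_\gamma X^2$ is a fixed multiple of $\gamma g_\gamma^2$, which tends to zero. So for small $\gamma$ and then large $r$, the three right sides are at most $C-C'$, $S'$ and $\delta$, respectively.

\emph{Long wavelengths.} A linear layer with state $y$ receives $P*\xi$. In each Fourier mode $\omega\ne0$, it adds the input to $y$, exports the fraction $k=\alpha(\omega)/(2\sqrt d)\le1$ of the sum, and stores the rest. The zero mode is settled through $W$, at a cost of at most $\sigma\ell^{-d/2}$.

Write $\hat P=\gamma/(\gamma+\alpha^2)$. Since $1-(1-k)^2\ge k$, the sum in mode $\omega$ has variance at most $\sigma^2\hat P^2/k$. The associated flow has total variance at most $\sigma^2\hat P^2k/\alpha^2$. By Parseval's identity, each $y_i$ and each line flow has variance at most $\sigma^2v_\gamma$, where
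\[
v_\gamma=2\sqrt d\ \sup_\ell\ \ell^{-d}\sum_{\omega\ne0}\frac{\hat P(\omega)^2}{\alpha(\omega)}.
\]
The modes with $|\omega|\le s$ contribute $O(s^{d-1})$, and the others contribute $O(\gamma^2/s^5)$. Thus $v_\gamma\to0$ as $\gamma\to0$.

We store only the truncation $[y]$ of $y$ to $[-S',S']$, and settle the changes of $y-[y]$ through $W$. Flow in excess of $C'$ is paid for as an overload. For small $\sigma$ these charges total at most $\exp\{-\min(C',S')^2/(2v_\gamma\sigma^2)\}$. We take $\gamma$ so small that $\min(C',S')^2/(2v_\gamma)>I$.

\emph{Reserves.} The energy $D$ will be dumped, and the surrounding nodes must make up for it. Each node keeps a reserve $R_i\in[0,S']$, initially full. In each slot it receives $\mu$ and pays $(P*D)_i$. Overflow is dumped, and underflow is covered by fast generation. If $a=b$ then $D\equiv0$, and there is nothing to pay.

Otherwise, let $\pi_j$ be the total payment of node $i$ in period $j$. These payments are i.i.d.\ and lie in $[0,\delta]$. By \eqref{eq:rare}, $\E\pi_j\le(X^2/b)e^{-(m+2\zeta)/\sigma^2}$. Let $\lambda=\zeta/(\delta\sigma^2)$. For small $\sigma$, convexity and $\mu\ge e^{-m/\sigma^2}$ give
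\[
\E e^{\lambda\pi_j}\le1+e^{\lambda\delta}\,\E\pi_j/\delta\le1+\lambda\mu\le e^{\lambda\mu}.
\]
Let $z_j$ be the value of $(S'-R_i-\mu)_+$ at the start of period $j$. Then $z_{j+1}\le(z_j+\pi_j-\mu)_+$. So $z_j$ is stochastically dominated by the maximum of the random walk with steps $\pi_j-\mu$. The exponential supermartingale of this walk gives $\prob\{z_j>z\}\le e^{-\lambda z}$. An underflow in period $j$ requires $z_j>S'-\delta-\mu\ge S'/2$, and its size is at most $\delta$. The resulting cost is at most $\delta e^{-\zeta S'/(2\delta\sigma^2)}$.

\emph{Assembly.} Set
\[
B=a+2S'+(x-P*x)+[y]+R .
\]
The bounds above give $0\le B\le a+b+5S'=S$. Export $u-P*u$ together with the exports of the linear layer. Let $W$ be $D+Y-P*Y$ plus the amounts settled by the linear layer and by the reserves. Then \eqref{eq:dyn} holds with $Z$ replaced by
\[
\mu+\tilde\xi-P*\tilde\xi+P*\xi .
\]
Now average over all translates of the pattern of cells and periods, in space and in time. The average of $\tilde\xi$ is $\xi$, so the averaged controller obeys \eqref{eq:dyn} itself. Since $D\ge0$, its only charges come from $Y$, the linear layer and the reserves. As $\ell\to\infty$ the charge for the zero mode vanishes. Each of the others has an exponent strictly greater than $I$. This proves (i).

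For (ii), choose the parameters with $4\Gamma_1a\varphi_0^2>I$ and use Lemma \ref{lem:cell}(ii). Refuse the whole input of a cell and period if its energy exceeds $8\Gamma_1a$. During the idle slots, move $x$ to the origin and then to the next initial state, at speed $\Gamma_2$. All the deterministic bounds remain valid, $D\equiv0$, and the first exponent in \eqref{eq:rare} doubles. \qed

\section{Extension to Sources with Memory}
\label{sec:memory}

\begin{theorem}\label{thm:memory}
On a finite network satisfying \eqref{eq:nominal}, let $Z$ be a stationary Gaussian process with mean $\mu$ and spectral density $M(\omega)$, normalized so that white noise of covariance $\Sigma$ has $M\equiv\Sigma$. If $M(\omega)\preceq\Sigma$ for all $\omega$, then \eqref{eq:mainupper} holds under the same condition on $\rho$, with $\rho$ computed from $\Sigma$. If also $M$ is continuous at zero and $M(0)=\Sigma$, then Corollary \ref{cor:large} holds.
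\end{theorem}
\begin{proof}
Let $\xi'$ be an independent centered Gaussian process with spectral density $\Sigma-M$. Then $Z+\xi'$ is i.i.d.\ $\normal(\mu,\Sigma)$. Run the controller of Theorem \ref{thm:main} on $Z+\xi'$, and take the expectation of its actions and states over $\xi'$. The result is causal in $Z$ and obeys \eqref{eq:dyn}. By convexity its cost is no larger.

For the converse, let $p$ attain the minimum in \eqref{eq:large} and take $T=\lceil S\cdot p/h(p)\rceil$. As $\lambda\to\infty$, Fej\'er's theorem shows that $\sum_{t<T}p\cdot Z(t)$ has variance $(1+o(1))\,T\,p^{\sf T}\Sigma p$. Lemma \ref{lem:cut} below then applies with $z=(1+o(1))\rho$.
\end{proof}

For example, both hypotheses hold for a first-order autoregression with a scalar coefficient in $[0,1)$, when $\Sigma$ is its long-run covariance.

\section{Performance Limits}
\label{sec:limits}

\subsection{Finite networks}

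The next lemma is a weighted version of the cutset argument in \cite{KMTZ}.

\begin{lemma}\label{lem:cut}
Let $Z$ be stationary Gaussian with mean $\mu$. Fix $p\ge0$ and an integer $T\ge1$, and suppose that $s=\sd\big(\sum_{t<T}p\cdot Z(t)\big)$ is positive. With $z=(S\cdot p+Th(p))/s$,
\[
\eo\ge\frac{e^{-7L}}{z\sqrt{2\pi}}\,e^{-(z+2)^2/2}.
\]
\end{lemma}
\begin{proof}
Normalize $\max_ip_i=1$, and let $h_0=\max_{u\in\cU}p\cdot u\le\sum_eC_e\le e^{3L}$. Let $Q(t)$ be the sum of all fast generation and all overloads in slot $t$. It is at most $e^{2L}$ times the charge for that slot in \eqref{eq:cost}. If the overloads sum to $o$, then $u(t)\in(1+e^Lo)\,\cU$. Hence
\[
p\cdot(u(t)+W(t))\ge-h_0-e^{4L}Q(t).
\]
Summing \eqref{eq:dyn} over any $T$ consecutive slots gives, for every controller,
\[
e^{4L}\sum_tQ(t)\ge\Big(-\sum_tp\cdot\xi(t)-S\cdot p-Th(p)\Big)_+ .
\]
The right side has expectation $s\,\E(G-z)_+$, where $G$ is a standard Gaussian variable. To conclude, note that $s/T\ge h(p)/z\ge e^{-L}/z$ and that $\E(G-z)_+\ge\prob\{z+1\le G\le z+2\}$.
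\end{proof}

Taking $(p,T)$ to attain $\orho$, and using $\orho\le2e^L$, proves \eqref{eq:mainlower}. This completes the proof of Theorem \ref{thm:main}.

\subsection{Infinite grids}

We prove the remaining parts of Theorem \ref{thm:grid}. All bounds in this subsection are uniform in $\ell\ge3$. Let $T_1=\lceil S/\Gamma\rceil$. For $0\le a\le S$ put
\[
J(a)=\min_{T\in\{1,\dots,T_1\}}\frac{(a+\Gamma T)^2}{2T}=2\Gamma a+\min_{T\in\{1,\dots,T_1\}}\frac{(a-\Gamma T)^2}{2T}\le2\Gamma a+\frac{\Gamma^2}2 .
\]
The function $J$ is increasing, and $J(a)=2\Gamma a$ when $a$ is a positive multiple of $\Gamma$.

Fix a controller with finite cost $\ve$, a node $i$ and a slot $t$. Consider the $T_1$ slots starting at $t$. Let $Q^-$ be the fast generation at $i$ during these slots, plus the overloads of the lines at $i$. Define $Q^+$ in the same way, with dumped energy in place of fast generation. If $B_i(t)=a$, then for every $T\le T_1$, Eq.~\eqref{eq:dyn} gives
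\begin{equation}\label{eq:node}
Q^-\ge\Big(-\sum_{j<T}Z_i(t+j)-a-\Gamma T\Big)_+,\qquad Q^+\ge\Big(\sum_{j<T}Z_i(t+j)-(S-a)-\Gamma T\Big)_+ .
\end{equation}
Averaged over nodes and time, $\E Q^-$ is at most $2dT_1\ve$. The exports sum to zero and the batteries are bounded, so the average dumped energy exceeds the average fast generation by exactly $\mu$. Hence the average of $\E Q^+$ is at most $2dT_1(\ve+\mu)$.

If the controller is causal, $B_i(t)$ is independent of the generation from slot $t$ onward. Since $\mu\to0$, Eq.~\eqref{eq:node} gives, uniformly in $a$,
\[
\E\{Q^-\mid B_i(t)=a\}\ge e^{-(J(a)+o(1))/\sigma^2},\qquad\E\{Q^+\mid B_i(t)=a\}\ge e^{-(J(S-a)+o(1))/\sigma^2}.
\]
The product of these conditional expectations is at least $e^{-(2\Gamma S+\Gamma^2+o(1))/\sigma^2}$. By the Cauchy--Schwarz inequality, so is the product of their averages over $a$, $i$ and $t$. This proves the right side of \eqref{eq:product}.

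One of $a$ and $S-a$ is at most $S/2$. So the sum of the two conditional expectations is at least $e^{-(J(S/2)+o(1))/\sigma^2}$. For $\mu=0$ this gives $\sigma^2\log(1/\ec)\le J(S/2)+o(1)$.

For a clairvoyant controller, use $a\le S$ in the first inequality of \eqref{eq:node}. This gives $\sigma^2\log(1/\eo)\le J(S)+o(1)$, which proves the right side of \eqref{eq:clair}. If $S$ is a multiple of $2\Gamma$, then $J(S/2)=\Gamma S$ and $J(S)=2\Gamma S$. The last statement of the theorem follows. \qed

\subsection{Linear schemes}

We return to finite networks with i.i.d.\ sources. In steady state, a causal linear design yields jointly Gaussian stationary processes $(Z,B,u,W)$, with $B(t)$ independent of $Z(t)$. They satisfy the balance equation in \eqref{eq:dyn} but ignore the limits
\[
0\le B_i\le S_i,\qquad|(Hu)_e|\le C_e,\qquad W_i\ge0 .
\]
Say that the design has \emph{margin} $\beta>0$ if each of these variables satisfies its limits whenever it is within $\beta$ standard deviations of its mean. The Gaussian-tail estimates by which LQ designs are evaluated in \cite{KMTZ} have exponent $\beta^2/2$, where $\beta$ is the largest margin.

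\begin{proposition}\label{prop:linear}
If \eqref{eq:rho} is attained with $T_*>1$, then every margin $\beta$ of a causal linear design satisfies
\[
\beta^2\le\Big(1+\frac1{T_*}\Big)\frac{\rho^2}4 .
\]
\end{proposition}
\begin{proof}
Let $p$ be the minimizer. Then $T_*=S\cdot p/h(p)$ and $\rho^2=4(S\cdot p)h(p)/p^{\sf T}\Sigma p$. The storage limits give $\sd(p\cdot B)\le S\cdot p/(2\beta)$.

Let $Y=p\cdot(u(t)+W(t))$, which has mean $p\cdot\mu$. Conditioning on $Y=p\cdot\mu-\beta\sd(Y)$ moves the mean of each variable by at most $\beta$ standard deviations. The conditional means therefore satisfy $u\in\cU$ and $W\ge0$. This gives $\sd(Y)\le h(p)/\beta$.

Taking variances in $p\cdot B(t+1)+Y=p\cdot B(t)+p\cdot Z(t)$, we obtain
\[
p^{\sf T}\Sigma p\le\sd(Y)^2+2\sd(Y)\sd(p\cdot B)\le\frac{h(p)^2+(S\cdot p)\,h(p)}{\beta^2}.\qedhere
\]
\end{proof}

For large storage the optimal exponent is proportional to the size of the batteries. A linear design sized by its margin therefore needs asymptotically at least four times as much storage as the controller of Theorem \ref{thm:main}.

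\appendix

\section{A probabilistic lemma}

We use the Gaussian isoperimetric inequality \cite{Borell,ST}: if a closed set in $\reals^k$ has standard Gaussian measure $\Phi(a)$, then its closed $r$-neighborhood has measure at least $\Phi(a+r)$. Passing to the subgraph of a function is a classical device in this subject, see \cite{Bobkov}. Online versions of concentration of measure were developed, for other purposes, by Etesami, Mahloujifar and Mahmoody \cite{EMM}. We need the exact constant and a budget that holds on every sample path.

\begin{proof}[Proof of Lemma \ref{lem:iso}]
For $0\le t\le N$ define
\[
q_t(g_1,\dots,g_t)=\Phi^{-1}\Big(\prob\big\{(g_1,\dots,g_t,G(t+1),\dots,G(N))\in\cA\big\}\Big)\in[-\infty,\infty].
\]
Since $\cA$ is closed, Fatou's lemma shows that $q_t$ is upper semicontinuous.

Start with the budget $r_0=r$. Suppose that $g=(g_1,\dots,g_{t-1})$ and $r_{t-1}$ have been determined. On seeing $G(t)$, choose $w(t)$ to maximize
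\[
q_t\big(g,G(t)-w\big)+\sqrt{r_{t-1}^2-\|w\|^2}\qquad\text{over }\|w\|\le r_{t-1}.
\]
The objective is upper semicontinuous and the domain is compact, so a Borel choice exists \cite[Proposition 7.33]{BS}. Put $g_t=G(t)-w(t)$ and $r_t^2=r_{t-1}^2-\|w(t)\|^2$. Then $\sum_t\|w(t)\|^2\le r^2$.

We claim that $M_t=\Phi\big(q_t(g_1,\dots,g_t)+r_t\big)$ is a submartingale. Condition on the past, and consider the closed set
\[
{\cal H}=\{(y,z)\in\reals^n\times\reals:\ z\le q_t(g,y)\}.
\]
Its Gaussian measure is $\E\,\Phi(q_t(g,G(t)))=\Phi(q_{t-1}(g))$. Its closed $r_{t-1}$-neighborhood is
\[
\Big\{(y,z):\ z\le\max_{\|w\|\le r_{t-1}}\Big[q_t(g,y-w)+\sqrt{r_{t-1}^2-\|w\|^2}\Big]\Big\}.
\]
The measure of this neighborhood is the conditional expectation of $M_t$. By the isoperimetric inequality it is at least $\Phi(q_{t-1}(g)+r_{t-1})=M_{t-1}$, which proves the claim.

Finally, $q_N$ equals $+\infty$ on $\cA$ and $-\infty$ elsewhere. Hence
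\[
\prob\{G-w\in\cA\}=\E M_N\ge M_0\ge\Phi(a+r).\qedhere
\]
\end{proof}

\end{document}
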